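\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\supp}{\operatorname{supp}}

\title{A unique mean-field limit for integrate-and-fire networks that generate their own common noise}
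\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ noisy leaky integrate-and-fire neurons with refractory periods and instantaneous synapses. The synaptic weights have fluctuations of order $N^{-1/2}$, are redrawn at every spike, and consist of a shared part and a non-degenerate private part. The shared part creates a common noise, namely a Brownian motion run at the spike count of the network itself. When several neurons are above threshold, the highest fires first. Under a regularity condition on the initial law near the threshold, we prove that the network converges to a unique limit, globally in time, through all avalanches and at every coupling strength. Networks with an exponential soft threshold of vanishing width have the same limit. It is the strong solution of a stochastic Fokker--Planck equation in which the spike count is the clock and physical time is a reflection term. Uniqueness follows from an obstacle problem and a comparison argument that does not require the interaction to have a sign.
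\end{abstract}

\section{Introduction}

A neuron in a balanced network receives many excitatory and inhibitory pulses. They nearly cancel and leave a fluctuating current, part of which is shared by neurons with common presynaptic partners. The network is therefore a source of common noise, with an intensity proportional to its own firing rate. This is the origin of the stochastic Fokker--Planck equations derived informally by Brunel and Hakim \cite{BH} and Brunel \cite{Br}.

Hambly, Petronilia, Reisinger and S{\o}jmark \cite{HPRS} recently gave a rigorous mean-field theory for integrate-and-fire networks with common noise. In their model the common Brownian motion is supplied from outside, the weights are of order $1/N$, and each spike is transmitted gradually through a kernel. Their Section~1.3 recalls the internal origin of the noise in \cite{BH,Br}. We ask whether a network that generates the noise itself, through instantaneous pulses, has a well-defined mean-field limit.

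Place the threshold at $0$. Away from its refractory periods, neuron $i$ follows
\begin{equation}\label{eq:network}
\dd X^i_t=(b(t)-\mu X^i_t)\dd t+\sigma\dd W^i_t
+\sum_{k\ge1}\Big(\frac{\alpha}{N}+\frac{\sqrt\kappa\,U^0_k+\sqrt\beta\,U^i_k}{\sqrt N}\Big)\delta_{t_k}(\dd t).
\end{equation}
Here $t_k$ is the time of the $k$-th spike in the network, the $W^i$ are independent Brownian motions, and the $U^i_k$ are centred and uncorrelated with unit variance. For example, let each spike be excitatory or inhibitory with probability $1/2$, and let it reach each neuron independently with probability $p\in(0,1)$ and amplitude $J/\sqrt N$. Then $\kappa=p^2J^2$ and $\beta=p(1-p)J^2$.

Let $F_t$ be the number of spikes per neuron up to time $t$. Formally, the density $V_t$ of the potentials solves
\begin{equation}\label{eq:formal}
\begin{aligned}
\dd V_t={}&\Big(\frac{\sigma^2}{2}\partial_{xx}V_t-\partial_x\big((b-\mu x)V_t\big)\Big)\dd t
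+\Big(\frac{\beta+\kappa}{2}\partial_{xx}V_t-\alpha\partial_xV_t\Big)\dd F_t\\
&-\sqrt\kappa\,\partial_xV_t\dd B_{F_t}+\text{resets},
\end{aligned}
\end{equation}
where $B$ is a Brownian motion and $\dd F$ is the flux through $0$. There are two obstacles. First, $F$ can jump, because a positive fraction of the neurons can fire in one avalanche. Second, the unknown $F$ sits inside a Brownian path. An error $\delta$ in $F$ moves the whole population by about $\sqrt\delta$, in either direction. The feedback is thus neither Lipschitz nor monotone.

\subsection{Existing literature}

For $\beta=\kappa=0$, finite-time blow-up of the firing rate was found in \cite{CCP}. Physical solutions, which continue past blow-up, were obtained as limit points of particle systems in \cite{DIRT}. For the closely related supercooled Stefan problem their uniqueness was proved in \cite{DNS}; see also \cite{Mu}. The effect of an external common noise on blow-up is studied in \cite{LS}.

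For $\beta>0$ and $\kappa=0$, equation \eqref{eq:formal} is deterministic and its diffusivity depends on the firing rate. Dou and Zhou \cite{DZ}, Taillefumier and Whitman \cite{TW}, and Papadopoulos and Taillefumier \cite{PT} continue equations of this kind through blow-up by a change of time, with several different conventions for an avalanche. They study the limit equations and do not prove convergence of a network. A soft-threshold approximation in dilated time is analysed in \cite{DPSZ}.

For $\kappa>0$, the closest result is that of Erny, L\"ocherbach and Loukianova \cite{ELL}. They showed that centred shared weights of order $N^{-1/2}$ create a common noise in the limit. Their neurons fire at a fixed regular rate function of the potential, so there is no threshold and no macroscopic avalanche. With a threshold, even a prescribed Brownian common noise makes the flux a singular measure \cite{Kr,BS}. The energy estimates of \cite{HPRS} cope with this because the flux enters the coefficients only after convolution with the transmission kernel.

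\subsection{A stochastic Fokker--Planck equation in the spike clock}

With pulses of both signs, the outcome of an avalanche depends on the order in which it is resolved. We let the highest neuron fire, deliver its pulse, and then test the threshold again. A neuron that is waiting above threshold can therefore be pulled back by inhibition. This is the rule selected by the standard exponential escape rate $e^{x/\varepsilon}$ \cite[Chapter~9]{GKNP} as $\varepsilon\downarrow0$, and our convergence theorem covers these soft thresholds too.

We describe the limit as a function of the spike count $m$. The unknowns are the law $\nu_m$ of the active potentials and the physical time $\tau_m$ at which the count reaches $m$. Mass is removed at unit rate from the upper edge $e_m$ of the support of $\nu_m$. This edge never lies below the threshold, and $\tau$ increases only when it is at the threshold. So physical time acts like the reflection term in a Skorokhod problem. Each excursion of $e$ above $0$ takes place within a single avalanche.

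\subsection{Contributions and overview of the approach}

We prove that this equation has a pathwise unique strong solution and that the networks converge to it. We need $\beta>0$ and a regularity condition on the initial law near the threshold. There is no smallness condition and no hypothesis on the set of avalanches. To our knowledge, this is the first theorem identifying a unique mean-field limit for a threshold network with self-generated common noise and instantaneous synapses.

The main step is uniqueness. In coordinates that follow the common input, the spike count plus the mass above a given level solves an obstacle problem for the heat equation. The threshold becomes a rough curve $w(m)$. Suppose that one solution falls behind another, and look at the first spike count $m_*$ at which its delay reaches the maximal value $\theta$. We show that the extra diffusion has raised its upper edge by about $c\theta$ relative to that of the other solution, where $c$ can be taken as large as we like on a short interval. Since the delay is growing at $m_*$, the slower solution cannot have mass above its threshold there. The two thresholds must therefore differ by about $c\theta$. But they are being compared \emph{at the same spike count}, so they involve the same increments of $B$, and their difference is of order $\theta$ with a fixed constant. Hence $\theta=0$.

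Several ingredients are borrowed. Dilating time by the spike count follows \cite{DZ,TW}. The obstacle problem is that of the inverse first passage problem \cite{CCCS}. Our description of removal at the edge by a complementarity condition is in the spirit of \cite{At}. Comparing a solution with translates of another is the sliding method \cite{BN}, and monotonicity of the density near the boundary is also central in \cite{DNS}. The refractory periods and resets, and the route from limit points to a strong solution, follow \cite{HPRS}.

\section{Main results}

Each of the $N$ neurons is either active or refractory, and all are initially active. Between spikes, the active neurons follow \eqref{eq:network} without the last term. Firing depends on a number $\varepsilon_N\ge0$.
\begin{itemize}
\item If $\varepsilon_N=0$ (hard threshold), the highest active neuron fires whenever its potential is at least $0$. Ties are broken by the index. After its pulse has been delivered, the rule is applied again at the same instant.
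\item If $\varepsilon_N>0$ (soft threshold), each active neuron fires at rate $\exp(X^i_t/\varepsilon_N)$, by means of independent Poisson clocks.
\end{itemize}
The neuron that fires the $k$-th spike is refractory until time $t_k+\varsigma_k$ and then restarts from $-\xi_k$. Every other active neuron receives the pulse in \eqref{eq:network}.

\subsection{Assumptions and notation}

\begin{assumption}\label{ass}
The following conditions hold throughout.
\begin{enumerate}[(i)]
\item (Coefficients) We have $\sigma,\beta>0$, $\kappa,\mu\ge0$ and $\alpha\in\R$. The function $b$ is bounded and measurable, and $\varepsilon_N\to0$.
\item (Weights) The sequences $(U^i_k)_{i\ge0}$, $k\ge1$, are i.i.d.\ and uniformly bounded, and each entry has mean $0$ and variance $1$. Given $U^0_k$, the variables $U^i_k$, $i\ge1$, are i.i.d.\ and centred.
\item (Resets) The $\varsigma_k$ are i.i.d.\ with a bounded density $\pref$ on $(0,\infty)$. The $\xi_k$ are i.i.d.\ and bounded, and $\xi_k\ge\gamma$ for some $\gamma>0$.
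\item (Initial law) The $X^i_0$ are i.i.d.\ with law $\nu_0$ on $(-\infty,0)$. On some interval $[-d_0,0]$ this law has a continuous density $V_0$. If $V_0(0)=0$, then $V_0$ is positive and $C^1$ on $(-d_0,0)$, and $V_0'(x)/V_0(x)\to-\infty$ as $x\uparrow0$.
\item (Independence) The weights, refractory periods, reset levels, initial values, Brownian motions and Poisson clocks are independent families.
\end{enumerate}
\end{assumption}

Condition (iv) holds if the density is $C^1$ up to the threshold with $(V_0(0),V_0'(0))\ne(0,0)$, and also if $V_0(x)$ is a positive multiple of $|x|^q$ near $0$, for any $q>0$. The condition $\beta>0$ is the counterpart of the assumption in \cite{HPRS} that the correlation is bounded away from $1$.

The refractory periods of a neuron are disjoint, so $\sum_{t_k\le T}(\varsigma_k\wedge1)\le N(T+1)$. Hence spikes do not accumulate, and the network is constructed one event at a time. Let $t_0=0$, and let $t_k=\infty$ if there is no $k$-th spike. We put
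\[
F^N_t=\frac1N\#\{k\ge1:t_k\le t\},\qquad \tau^N_m=t_{\lfloor Nm\rfloor},\qquad
B^N_m=\frac1{\sqrt N}\sum_{1\le k\le Nm}U^0_k .
\]
Empirical measures give mass $1/N$ to each active neuron. We write $\nu^N_m$ for the empirical measure just after spike number $\lfloor Nm\rfloor$.

\subsection{The limiting SPDE}

\begin{definition}\label{def}
Let $B$ be a Brownian motion in a filtration $(\G_m)_{m\ge0}$ satisfying the usual conditions. Let $\tau$ be an adapted, continuous, nondecreasing process in $[0,\infty]$ with $\tau_0=0$, and put $m_\infty=\inf\{m:\tau_m=\infty\}$. Let $(\nu_m)_{m<m_\infty}$ be an adapted, weakly continuous process of sub-probability measures on $\R$, started from $\nu_0$. Set
\[
e_m=\sup\supp\nu_m,\qquad L_m=\int_0^m\!\int_0^{\tau_m-\tau_a}\pref(r)\dd r\dd a .
\]
We call $(B,\tau,\nu)$ a \emph{solution} if, almost surely on $[0,m_\infty)$,
\begin{equation}\label{eq:comp}
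0\le e_m<\infty\quad\text{for $\dd m$-a.e.\ }m,\qquad e_m\le0\quad\text{for $\dd\tau$-a.e.\ }m,
\end{equation}
and, for every $\phi\in C_c^\infty(\R)$,
\begin{equation}\label{eq:spde}
\begin{aligned}
\dd\ip{\nu_m}{\phi}={}&\ip{\nu_m}{(b(\tau_m)-\mu x)\phi'+\tfrac12\sigma^2\phi''}\dd\tau_m
+\ip{\nu_m}{\alpha\phi'+\tfrac12(\beta+\kappa)\phi''}\dd m\\
&+\sqrt\kappa\,\ip{\nu_m}{\phi'}\dd B_m-\phi(e_m)\dd m+\E[\phi(-\xi_1)]\dd L_m .
\end{aligned}
\end{equation}
\end{definition}

The process $L$ counts resets. The spike count in physical time is $F_t=\inf\{m:\tau_m>t\}$. It is finite, since the active mass $1-m+L_m$ would become negative if $\tau$ were bounded on $[0,\infty)$.

We say that the networks \emph{converge in law} to $(B,\tau,\nu)$ if they can be coupled with it so that, almost surely, $B^N\to B$ locally uniformly on $[0,\infty)$ and $(\tau^N,\nu^N)\to(\tau,\nu)$ locally uniformly on $[0,m_\infty)$. Measures carry the bounded Lipschitz metric.

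\begin{theorem}[Limit points]\label{thm:exist}
Under Assumption~\ref{ass}, every subsequence of the networks has a further subsequence that converges in law to a solution.
\end{theorem}

\begin{theorem}[Uniqueness]\label{thm:unique}
Under Assumption~\ref{ass}, two solutions $(B,\tau,\nu)$ and $(B,\tilde\tau,\tilde\nu)$ with the same filtration and Brownian motion coincide almost surely.
\end{theorem}

\begin{theorem}[Mean-field limit]\label{thm:main}
Under Assumption~\ref{ass}, the solution is unique in law and $(\tau,\nu)$ is an adapted function of $B$. It is deterministic if $\kappa=0$. The whole sequence of networks converges in law to this solution, which does not depend on $(\varepsilon_N)$ or on the law of the variables $U^i_k$. The coupling can be chosen so that, almost surely, at every continuity point $t>0$ of $F$, we have $F^N_t\to F_t$ and the empirical measure at physical time $t$ converges to $\nu_{F_t}$.
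\end{theorem}

\begin{remark}
The theorems do not cover $\beta=0$, frozen weights, gap junctions, an additional external common noise, or initial laws that vanish near the threshold. Nor do they cover other avalanche rules, such as committing every neuron above threshold to fire. In particular, for $\kappa=0$ we do not claim that our solution agrees after a blow-up with those of \cite{DZ,TW,PT}.
\end{remark}

\subsection{Overview of the rest of the paper}

Section~\ref{sec:prop} turns the SPDE into an obstacle problem and proves a boundary estimate. Section~\ref{sec:tight} proves Theorem~\ref{thm:exist}. Section~\ref{sec:uniq} contains the comparison argument and the proofs of Theorems~\ref{thm:unique} and~\ref{thm:main}.

\section{Properties of solutions}\label{sec:prop}

Let $p_r$ be the centred Gaussian density of variance $r$. The terms caloric, subcaloric and supercaloric refer to $\partial_v-\frac12\partial_{yy}$, in the sense of distributions. We use the maximum principle in the following form, also with a constant drift. Consider a bounded continuous function on $[0,T]\times J$, where $J$ is $\R$ or a closed half-line. If it is nonpositive on the parabolic boundary and subcaloric where it is positive, then it is nonpositive.

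\subsection{The moving frame}

For $m<m_\infty$, define
\begin{equation}\label{eq:frame}
\begin{aligned}
v(m)&=\int_0^m e^{2\mu\tau_a}(\sigma^2\dd\tau_a+\beta\dd a),\\
w(m)&=-\int_0^m e^{\mu\tau_a}\big(b(\tau_a)\dd\tau_a+\alpha\dd a+\sqrt\kappa\dd B_a\big).
\end{aligned}
\end{equation}
The function $v$ is an increasing homeomorphism of $[0,m_\infty)$ onto $[0,\infty)$. Let $\bar m$ be its inverse and put $\bar w=w\circ\bar m$. Let $u_{v(m)}$ be the image of $\nu_m$ under $x\mapsto e^{\mu\tau_m}x+w(m)$. In these coordinates the threshold is $\bar w(v)$ and the upper edge is $\ell(v)=\sup\supp u_v$. Define the firing and reset measures by
\begin{equation}\label{eq:GR}
\begin{aligned}
\int f\dd\Gamma&=\int f(v,\ell(v))\dd\bar m(v),\\
\int f\dd R&=\iint f\big(v(m),w(m)-e^{\mu\tau_m}x\big)\,\PP(\xi_1\in\dd x)\dd L_m .
\end{aligned}
\end{equation}
We have $\dd m\le\dd v/\beta$ and $\dd L_m\le m\|\pref\|_\infty\dd\tau_m$. Hence $\Gamma=\Gamma_v(\dd y)\dd v$ and $R=R_v(\dd y)\dd v$, where the masses of $\Gamma_v$ and $R_v$ are locally bounded. The measure $R$ is carried by $\{y\le\bar w(v)-\gamma\}$.

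\begin{lemma}\label{lem:frame}
Given the other conditions of Definition~\ref{def}, equation \eqref{eq:spde} is equivalent to the weak form of
\begin{equation}\label{eq:heat}
\partial_vu=\tfrac12\partial_{yy}u-\Gamma+R,\qquad u_0=\nu_0 .
\end{equation}
\end{lemma}

\begin{proof}
It\^o's product rule gives the evolution of $\ip{\nu_m}{\Psi(\cdot,\tau_m,w(m))}$ when $\Psi$ is a finite sum of products $\phi_1(x)\phi_2(\tau,w)$. Approximation in $C^2$ on compact sets extends the formula to $\Psi=\phi(e^{\mu\tau}x+w)$. For this choice all terms in $\phi'$ cancel, including the stochastic integrals. The coefficient of $\phi''$ is
\[
e^{2\mu\tau}\Big(\frac{\sigma^2}2\dd\tau+\Big[\frac{\beta+\kappa}2+\frac\kappa2-\kappa\Big]\dd m\Big)=\frac12\dd v ,
\]
where $\kappa/2$ comes from the quadratic variation of $w$ and $-\kappa$ from the cross variation. This proves \eqref{eq:heat}. The converse follows in the same way from the test function $\phi(e^{-\mu\tau}(y-w))$.
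\end{proof}

\subsection{The obstacle problem}

The function to which we will apply comparison is
\[
H(v,y)=\bar m(v)+u_v\big((y,\infty)\big).
\]
It is nonincreasing in $y$, it satisfies $H\ge\bar m$, and $\{H>\bar m\}=\{y<\ell(v)\}$.

\begin{lemma}\label{lem:basic}
Every solution has the following properties almost surely.
\begin{enumerate}[(i)]
\item The measures $u_v$ have a density $u(v,y)$, which is bounded and continuous on $[v_1,v_2]\times\R$ whenever $0<v_1<v_2$.
\item We have $u>0$ on $\{v>0,\ y<\bar w(v)\}$, and $e_m\ge0$ for all $m$. The set $\{m:e_m>0\}$ is open, and $\tau$ is constant on each of its components.
\item The function $H$ solves
\begin{equation}\label{eq:obst}
(\partial_v-\tfrac12\partial_{yy})H=\bar m'(v)\mathbf 1_{\{H=\bar m\}}+R_v\big((y,\infty)\big).
\end{equation}
Thus it is supercaloric everywhere and caloric on $\{\bar w(v)-\gamma<y<\ell(v)\}$.
\item Two solutions with the same $B$ and $\tau$ on $[0,m]$ have the same $\nu$ there.
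\end{enumerate}
\end{lemma}

\begin{proof}
Duhamel's formula gives
\[
u(v,y)=p_v*\nu_0(y)+\int_0^v p_{v-r}*(R_r-\Gamma_r)(y)\dd r .
\]
The integrand is $O((v-r)^{-1/2})$, and (i) follows.

By \eqref{eq:comp}, $\Gamma$ does not charge the open set $\{v>0,\ y<\bar w(v)\}$. So $u$ is supercaloric and nonnegative there. If it vanished at a point of this set, the strong minimum principle would make it vanish at all earlier points of the set. This contradicts $u_v\to\nu_0$ as $v\downarrow0$. Hence $e_m\ge0$ for $m>0$, while $e_0=0$ by assumption. Weak continuity of $\nu$ makes $e$ lower semicontinuous, and the rest of (ii) follows from \eqref{eq:comp}.

Integrating \eqref{eq:heat} over $(y,\infty)$ gives (iii). In (iv), the two solutions have the same $\bar m$, $\bar w$ and $R$. The difference $\tilde H-H$ is bounded, continuous and initially zero. Where it is positive we have $\tilde H>\bar m$, so it is subcaloric by \eqref{eq:obst}. Thus $\tilde H\le H$, and symmetry gives equality.
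\end{proof}

\subsection{A boundary estimate}

The threshold is too rough for Hopf's lemma. What we need is a statement about the logarithmic derivative of the density, and this holds however rough the threshold is.

\begin{lemma}\label{lem:steep}
Almost surely, the following holds for every $m_0\in(0,m_\infty)$ with $e_{m_0}=0$. Put $v_0=v(m_0)$ and $w_0=w(m_0)$. Then $u(v_0,\cdot)$ is smooth and positive on $(w_0-\gamma,w_0)$, and
\[
\partial_yu(v_0,y)/u(v_0,y)\longrightarrow-\infty\qquad\text{as }y\uparrow w_0 .
\]
\end{lemma}

\begin{proof}
The function $u$ is caloric and positive on $\{\bar w-\gamma<y<\bar w\}$, which gives the first claim. Fix $c>0$, put $y_1=w_0-\gamma/4$, and consider $y\in(y_1,w_0)$. Choose $v_1\in(0,v_0)$ such that $v_0-v_1\le\gamma/(2c)$ and $|\bar w-w_0|\le\gamma/4$ on $[v_1,v_0]$.

Let $S(r,z;y)$ be the probability that the graph of a Brownian bridge from $(r,z)$ to $(v_0,y)$ stays in the open set $\Omega=\{(v,y'):y'<\ell(v)\}$. It is nonincreasing in $z$ and in $y$. The paths that stay in $\Omega$ form an open convex set, and the bridge depends affinely on $y$. Gaussian measures are log-concave \cite{Bo}, so $S$ is log-concave in $y$.

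The function $u$ is bounded and continuous on $[v_1,v_0]\times\R$, vanishes off $\Omega$, and solves the heat equation with source $R$ in $\Omega$. Subtract the free heat potential of $R$ on this time interval, apply optional stopping to a Brownian motion run backwards from $(v_0,y)$, and use the strong Markov property at its exit from $\Omega$. Writing $S(z;y)=S(v_1,z;y)$, we obtain
\[
u(v_0,y)=\int u(v_1,z)\,p_{v_0-v_1}(y-z)\,S(z;y)\dd z
+\int_{v_1<r<v_0}p_{v_0-r}(y-z)\,S(r,z;y)\,R(\dd r,\dd z).
\]
Fix $z_1<\bar w(v_1)$. Let $f_1(y)$ and $f_2(y)$ be the parts of the first integral over $z\le z_1$ and $z>z_1$, and let $f_3(y)$ be the second integral. We write $D^+$ for the upper right derivative in $y$.

In $f_3$ we have $y-z\ge\gamma/2$, so the Gaussian factor has logarithmic derivative at most $-c$. Hence $D^+f_3+cf_3\le0$.

For each $z\le z_1$, integrating over $[z-1,z]$ and using the monotonicity of $S$ gives
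\begin{equation}\label{eq:Sbound}
S(z;y)\le C_zf_1(y),
\end{equation}
with $C_z$ independent of $y$. Since $S(z;y)\le S(z_1;y)$ for $z>z_1$, it follows that $D^+f_2+cf_2\le Cf_1$.

It remains to show that $D^+f_1/f_1\to-\infty$. Fix $c'>0$. There is $z_0<z_1$ such that the Gaussian factor has logarithmic derivative at most $-c'$ for all $z\le z_0$. For $z\in[z_0,z_1]$ that derivative is bounded, while log-concavity gives
\[
D^+\log S(z;y)\le\frac1{y-y_1}\log\frac{S(z;y)}{S(z;y_1)}\le\frac1{y-y_1}\log\frac{S(z_0;y)}{S(z_1;y_1)} .
\]
Here $S(z_1;y_1)>0$, because $\Omega$ contains the region below the continuous curve $\bar w$. Also $S(z_0;y)\to0$ as $y\uparrow w_0$, by \eqref{eq:Sbound} and $u(v_0,w_0)=0$. So $D^+f_1\le-c'f_1$ near $w_0$. Taking $c'\ge c+C$ gives $\partial_yu+cu\le0$ near $w_0$.
\end{proof}

\section{Tightness and SPDE characterization of limit points}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
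We pass to the limit in the moving frame. All estimates are on a fixed bounded interval of $v$, on which there are $O(N)$ spikes and physical time is at most a constant $T$.

\medskip\noindent\emph{Step 1. The dilated clock.}
Between spikes, let $\dd v=\sigma^2e^{2\mu t}\dd t$. Let the $k$-th spike occupy an interval of length $\beta e^{2\mu t_k}/N$. During this interval, physical time and the potentials are frozen and the spike count grows linearly by $1/N$. The spike takes effect at its end. This defines the physical time $\bar\tau^N(v)$ and the spike count $\bar m^N(v)$. They are uniformly Lipschitz, and
\begin{equation}\label{eq:clockN}
\dd v=e^{2\mu\bar\tau^N}(\sigma^2\dd\bar\tau^N+\beta\dd\bar m^N).
\end{equation}
Put
\[
\bar w^N(v)=-\int_0^{\bar\tau^N(v)}e^{\mu t}b(t)\dd t-\sum_{1\le k\le N\bar m^N(v)}e^{\mu t_k}\Big(\frac\alpha N+\frac{\sqrt\kappa\,U^0_k}{\sqrt N}\Big).
\]
By Donsker's theorem, $(B^N,\bar\tau^N,\bar m^N)$ is tight with continuous limit points $(B,\bar\tau,\bar m)$. Summation by parts shows that $\bar w^N$ converges along with it. The limit of $N^{-1/2}\sum_ke^{\mu t_k}U^0_k$ is $e^{\mu\bar\tau}B_{\bar m}-\int B_{\bar m}\dd e^{\mu\bar\tau}$.

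Let $u^N_v$ be the empirical measure of $Y^i=e^{\mu\bar\tau^N}X^i+\bar w^N$ over the active neurons. Let $\Gamma^N$ and $R^N$ give mass $1/N$ to each point $(v,Y^i)$ at which a neuron fires or restarts, respectively.

\medskip\noindent\emph{Step 2. Resets.}
The pair $(\varsigma_k,\xi_k)$ is independent of the history leading to the $k$-th spike. For bounded measurable $\psi$, the sum
\[
\frac1N\sum_{1\le k\le N\bar m^N(v)}\Big(\psi(t_k+\varsigma_k,\xi_k)-\iint\psi(t_k+r,x)\,\pref(r)\dd r\,\PP(\xi_1\in\dd x)\Big)
\]
is therefore a stopped martingale with second moment $O(1/N)$. In the limit, resets occur in physical time at the locally bounded rate $\int\pref(t-\bar\tau(v))\dd\bar m(v)$, with independent levels. For all but countably many $t$ in the range of $\bar\tau$, the set $\{\bar\tau=t\}$ is a single point. The dilated times of any physical times $t^N\to t$ then converge to that point. Hence $R^N$ converges to the image $R$ of the limiting reset measure in the moving frame. Its time marginal has a locally bounded density.

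\medskip\noindent\emph{Step 3. The heat equation.}
Between spikes, the active $Y^i$ are independent Brownian motions in the clock $v$. At spike $k$ they jump by $e^{\mu t_k}\sqrt{\beta/N}\,U^i_k$. Let $\phi$ have bounded first, second and third derivatives. By Taylor's formula, the jumps at spike $k$ change $\ip{u^N}{\phi}$ by an amount with conditional mean
\[
\frac{\beta e^{2\mu t_k}}{2N}\ip{u^N}{\phi''}+O(N^{-3/2})
\]
and conditional variance $O(N^{-2})$. The variance bound uses that the $U^i_k$, $i\ge1$, are uncorrelated. The Brownian terms have quadratic variation $O(1/N)$. Thus, uniformly in $v$ and in probability,
\begin{equation}\label{eq:heatN}
\ip{u^N_v}{\phi}=\ip{u^N_0}{\phi}+\frac12\int_0^v\ip{u^N_r}{\phi''}\dd r+\int_{[0,v]\times\R}\phi\dd(R^N-\Gamma^N)+o(1).
\end{equation}
Take such a $\phi\ge0$ that tends to infinity at $\pm\infty$ and is $\nu_0$-integrable. Then \eqref{eq:heatN} bounds $\sup_v\ip{u^N_v}{\phi}$ and $\int\phi\dd\Gamma^N$ in probability. For bounded $\phi$ it gives asymptotic equicontinuity of $\ip{u^N}{\phi}$. So all the objects above are jointly tight.

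Pass to a subsequence and use the Skorokhod representation. The limit $u$ is weakly continuous and solves \eqref{eq:heat}, with a measure $\Gamma$ whose time marginal is $\dd\bar m$. It remains to identify $\Gamma$.

\medskip\noindent\emph{Step 4. The firing rule.}
For each $\eta>0$, the three quantities
\[
\Gamma^N\{y<\bar w^N(v-)-\eta\},\quad
\Gamma^N\big\{u^N_{v-}((y+\eta,\infty))>\eta\big\},\quad
\int u^N_v\big((\bar w^N+\eta,\infty)\big)\dd\bar\tau^N
\]
tend to zero in probability. For the hard threshold they vanish identically. For the soft threshold, put $q_N=\exp(-\eta e^{-\mu T}/\varepsilon_N)\to0$. A neuron counted in the first quantity fires at rate at most $q_N$. The neurons counted in the second carry at most a fraction $q_N/\eta$ of the total firing rate. A neuron counted in the third fires at rate at least $1/q_N$, while the number of spikes is $O(N)$. Each quantity thus has expectation $O(q_N)$.

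In the limit we obtain
\begin{equation}\label{eq:rule}
\begin{gathered}
y\ge\bar w(v)\ \text{ and }\ u_v((y,\infty))=0\quad\text{for $\Gamma$-a.e.\ }(v,y),\\
u_v((\bar w(v),\infty))=0\quad\text{for $\dd\bar\tau$-a.e.\ }v .
\end{gathered}
\end{equation}
The proof of Lemma~\ref{lem:basic} now shows that $u$ has a continuous density for $v>0$, which is positive below $\bar w$. In particular $\ell\ge\bar w$.

On $\{y>\bar w-\gamma\}$, the function $Z(v,y)=u_v((y,\infty))$ solves $(\partial_v-\frac12\partial_{yy})Z=-\Gamma_v((y,\infty))$. The right side is locally bounded, so $\partial_vZ$ and $\partial_{yy}Z$ are locally in $L^2$. They vanish almost everywhere on $\{Z=0\}=\{y\ge\ell(v)\}$. Hence $\Gamma_v((\ell(v),\infty))=0$ for almost every $v$. Together with \eqref{eq:rule}, this shows that $\ell$ is finite $\dd\bar m$-a.e.\ and that $\Gamma$ is given by \eqref{eq:GR}.

\medskip\noindent\emph{Step 5. Return to the spike clock.}
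Suppose that $\bar m$ is constant on an open interval. Then $\Gamma=0$ there, so $u(v,\cdot)>0$ on all of $\R$. But $\bar\tau$ increases strictly on that interval by the limit of \eqref{eq:clockN}, which contradicts \eqref{eq:rule}. So $\bar m$ has a continuous inverse $v(m)$ on $[0,m_\infty)$, where $m_\infty=\bar m(\infty)$. Put $\tau_m=\bar\tau(v(m))$ and define $\nu_m$ by undoing the change of coordinates. If $m_\infty<\infty$, then $\tau_m\to\infty$ as $m\uparrow m_\infty$, and we put $\tau=\infty$ afterwards.

The convergence of $(\tau^N,\nu^N)$ follows, and \eqref{eq:rule} gives \eqref{eq:comp}. The variables $U^0_k$, $k>Nm$, are independent of $(B^N,\tau^N,\nu^N)$ on $[0,m]$. Hence $B$ is a Brownian motion in the augmented filtration of $(B,\tau,\nu)$. The limits in Steps 1 and 2 agree with \eqref{eq:frame} and \eqref{eq:GR}, so Lemma~\ref{lem:frame} gives \eqref{eq:spde}.
\end{proof}

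\section{Uniqueness of the SPDE}\label{sec:uniq}

Consider two solutions with the same $B$, and mark the objects of the second by a tilde. Suppose that they agree up to a stopping time $m_0<m_\infty$ with $e_{m_0}=0$. Suppose also that $m_0>0$ or $V_0(0)=0$. We show that they agree for a little longer.

We argue conditionally on $\G_{m_0}$, and $\E$ denotes the conditional expectation. Translate the coordinates so that $v(m_0)=w(m_0)=0$. Let $H_0$ and $h=-H_0'$ be the common values of $H$ and $u$ at that time. Fix an integer $n\ge1+\max(m_0,\tau_{m_0})$. Constants $C$ depend only on $n$ and the parameters of the model.

We choose three $\G_{m_0}$-measurable numbers, in this order. The first is $c\ge2$, large compared with the constants $C$. Next, by Lemma~\ref{lem:steep} or Assumption~\ref{ass}(iv), there is $0<d<\min(1,\gamma/8)$ such that $h$ is $C^1$ and positive on $[-4d,0)$ and
\begin{equation}\label{eq:steep}
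h'\le-8c\,h\quad\text{on }[-4d,0).
\end{equation}
The function $h$ is continuous at $0$ and vanishes on $[0,\infty)$. The last number is $\delta>0$, small in terms of $n,c,d$ and $h$. Define the stopping time
\[
m_1=\inf\big\{m\ge m_0:\ v(m)\vee\tilde v(m)\ge\delta\ \text{ or }\ |w(m)|\vee|\tilde w(m)|\ge d\big\}>m_0 .
\]
On $[m_0,m_1]$ the spike count grows by at most $\delta/\beta$ and the physical times grow by at most $\delta/\sigma^2$. Put
\[
\Theta=\sup_{[m_0,m_1]}|\tau-\tilde\tau|\le\delta/\sigma^2,\qquad \Delta_w=\sup_{[m_0,m_1]}|w-\tilde w| .
\]
From
\[
v(m)-\tilde v(m)=\sigma^2\int_{\tilde\tau_m}^{\tau_m}e^{2\mu t}\dd t+\beta\int_{m_0}^m(e^{2\mu\tau_a}-e^{2\mu\tilde\tau_a})\dd a
\]
we get, for small $\delta$,
\begin{equation}\label{eq:clocks}
C^{-1}\Theta\le\sup_{[m_0,m_1]}|v-\tilde v|\le C\Theta .
\end{equation}

Up to time $v(m_1)$, the function $H$ is caloric in the strip $-4d<y<-d$. It is bounded by $n+1$ and has the $C^2$ initial value $H_0$. By interior estimates, $\partial_yH$ and $\partial_{yy}H$ approach their initial values as $v\downarrow0$, locally uniformly in the strip, at a rate that depends only on $h,d,n$. So \eqref{eq:steep} gives, for small $\delta$,
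\begin{equation}\label{eq:box}
u\ge u_*,\qquad 2c\,u\le\partial_vH\le C_*\qquad\text{on }[0,v(m_1)]\times[-\tfrac72d,-\tfrac32d].
\end{equation}
Here and below $u_*,C_*>0$ may depend on $n,c,d,h$ but not on $\delta$. The same bounds hold for the second solution.

We will compare the solutions along the lines $y_1=-3d$ and $y_2=-2d$. Restrict $R$ and $\tilde R$ to the resets occurring at spike counts in $[m_0,m_1]$. Let $\Phi(r,z)=\int_z^\infty p_r$ for $r>0$, and $\Phi(r,z)=0$ for $r\le0$. The effect of the resets is measured by
\[
I(v,y)=\int\Phi(v-r,y-z)\,(\tilde R-R)(\dd r,\dd z),\qquad
\Delta_R=\max_{i=1,2}\ \sup_{0\le v\le\delta}|I(v,y_i)| .
\]

\subsection{The comparison estimate}

\begin{proposition}\label{prop:slide}
If $c$ is large enough and then $\delta$ is small enough, we have, pathwise,
\[
\Theta\le\frac Cc\Big(\Delta_w+\frac{\Delta_R}{u_*}\Big).
\]
\end{proposition}

\begin{proof}
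Put
\[
\lambda=e^{\mu\Theta},\qquad\theta=\max_{m\in[m_0,m_1]}\big(v(m)-\lambda^2\tilde v(m)\big)\in[0,\delta].
\]
Let $m_*$ be the first point at which the maximum is attained, and let $v_*=\tilde v(m_*)$. For $0\le v\le v_*$, define
\[
G(v,y)=H(\theta+\lambda^2v,\ \lambda y+c\theta).
\]
The time argument is at most $v(m_*)$. The function $G$ is supercaloric, and the definition of $\theta$ gives
\begin{equation}\label{eq:Gobst}
G(v,y)\ge\bar m(\theta+\lambda^2v)\ge\bar{\tilde m}(v).
\end{equation}
We take $\delta$ so small that $c\delta\le d/2$ and $\lambda\le7/6$.

\medskip\noindent\emph{Step 1. Initial ordering.}
We claim that $G(0,\cdot)\ge H_0$ on $[y_1,\infty)$. For $0\le r\le\theta$, the function $H(r,y+cr)$ is a supersolution for $\partial_r-\frac12\partial_{yy}-c\partial_y$. The function $H_0$ is a subsolution on $y>y_1$, since $\frac12h'+ch\le0$ there. They agree at $r=0$. On the line $y=y_1$, the first is nondecreasing in $r$ by \eqref{eq:box}. The maximum principle gives $H(\theta,y+c\theta)\ge H_0(y)$ for $y\ge y_1$. For $y\le0$ this proves the claim, because $\lambda y\le y$. For $y>0$ we have $H_0(y)=m_0\le G(0,y)$.

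\medskip\noindent\emph{Step 2. Bounds on the two lines.}
Let $y\in\{y_1,y_2\}$ and $v\le v_*$. Join $(v,y)$ to $(\lambda^2v,\lambda y)$, and then to $(\theta+\lambda^2v,\lambda y+c\theta)$, by line segments. Both lie in the region of \eqref{eq:box}. Along the first, $H$ is nondecreasing and changes by at most $C_*\Theta$. Along the second, its rate of increase is $\partial_vH-cu\in[cu_*,C_*]$. Therefore
\begin{equation}\label{eq:gain}
cu_*\theta\le(G-H)(v,y)\le C_*(\theta+\Theta).
\end{equation}

By \eqref{eq:obst}, the bounded function $\tilde H-H-I$ is caloric on $\{v<v_*,\ y<-d\}$ and is initially zero. Let $\eta$ be the probability that a Brownian motion rises by $d$ within time $\delta$. Representing this function by its values on the line $y_2$ gives
\begin{equation}\label{eq:far}
(\tilde H-H)(v,y_1)\le\eta\sup_{r\le v}(\tilde H-H)^+(r,y_2)+2\Delta_R,\qquad v\le v_* .
\end{equation}
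We take $\delta$ so small that $\eta C_*\le u_*$. In the next two steps we assume that
\begin{equation}\label{eq:case}
cu_*\theta>u_*(\theta+\Theta)+2\Delta_R .
\end{equation}
In particular $\theta>0$, so $m_*>m_0$.

\medskip\noindent\emph{Step 3. The ordering persists.}
We claim that $\tilde H\le G$ on $[0,v_*]\times[y_1,\infty)$. Let $v'\le v_*$ be maximal such that $\tilde H\le G$ on $[0,v']\times\{y_1\}$. At a point with $y>y_1$ and $\tilde H>G$, we have $\tilde H>\bar{\tilde m}$ by \eqref{eq:Gobst}. Such a point also lies above all the resets. So $\tilde H$ is caloric and $\tilde H-G$ is subcaloric near it. Step~1 and the maximum principle give $\tilde H\le G$ on $[0,v']\times[y_1,\infty)$.

In particular, $\tilde H-H\le C_*(\theta+\Theta)$ on the line $y_2$ up to time $v'$. Now \eqref{eq:far}, \eqref{eq:case} and \eqref{eq:gain} yield
\[
(\tilde H-H)(v',y_1)\le u_*(\theta+\Theta)+2\Delta_R<(G-H)(v',y_1).
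\]
The inequality is strict, so $v'=v_*$ by continuity.

\medskip\noindent\emph{Step 4. The edges at equal spike count.}
Let $y_1\le y<\tilde w(m_*)$. By Step~3 and Lemma~\ref{lem:basic}(ii),
\[
H\big(v(m_*),\lambda y+c\theta\big)=G(v_*,y)\ge\tilde H(v_*,y)>m_* .
\]
Hence
\begin{equation}\label{eq:edge}
\ell(v(m_*))\ge\lambda\tilde w(m_*)+c\theta .
\end{equation}
Suppose that $e_{m_*}>0$. Then $\tau$ is constant near $m_*$, and on an interval to the left of $m_*$ we have
\[
\dd v=\beta e^{2\mu\tau}\dd m\le\lambda^2\beta e^{2\mu\tilde\tau}\dd m\le\lambda^2\dd\tilde v .
\]
So $v-\lambda^2\tilde v$ is nonincreasing on that interval. This is impossible, because $m_*$ is its first maximizer. Therefore $e_{m_*}=0$, that is, $\ell(v(m_*))=w(m_*)$. Then \eqref{eq:edge} gives
\[
c\theta\le w(m_*)-\lambda\tilde w(m_*)\le\Delta_w+C\Theta .
\]

\medskip\noindent\emph{Step 5. Conclusion.}
If \eqref{eq:case} fails, then $(c-1)\theta\le\Theta+2\Delta_R/u_*$. So in both cases
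\[
\sup_{[m_0,m_1]}(v-\tilde v)\le\theta+(\lambda^2-1)\delta\le\frac Cc\Big(\Delta_w+\Theta+\frac{\Delta_R}{u_*}\Big)+C\delta\Theta .
\]
The same bound holds with the solutions exchanged. By \eqref{eq:clocks}, the terms in $\Theta$ can be absorbed on the left when $c$ is large and $\delta$ is small.
\end{proof}

\subsection{Estimates for the threshold and the resets}

\begin{lemma}\label{lem:stoch}
We have $\E\Delta_w^2\le C\,\E\Theta^2$ and $\E\Delta_R^2\le C\omega(\delta)^2\,\E\Theta^2$, where $\omega(\delta)\to0$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
For $m\in[m_0,m_1]$,
\[
\tilde w(m)-w(m)=\int_{\tilde\tau_m}^{\tau_m}e^{\mu t}b(t)\dd t+\int_{m_0}^m(e^{\mu\tau_a}-e^{\mu\tilde\tau_a})(\alpha\dd a+\sqrt\kappa\dd B_a).
\]
Doob's inequality gives the first bound.

The function $\Phi$ is smooth on $\{z>0\}$. Let $\omega(\delta)$ bound $\partial_r\Phi$ and its derivatives up to order two on $\{r\le\delta,\ z\ge\gamma/2\}$. By Gaussian decay, we can take $\omega(\delta)\to0$. Fix $s\in[0,\delta]$, $y\in\{y_1,y_2\}$ and $x$ in the support of $\xi_1$. For $m\in[m_0,m_1]$, put
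\[
g_m=\partial_r\Phi\big(s-v(m),\ y-w(m)+e^{\mu\tau_m}x\big),
\]
and define $\tilde g$ likewise. The second argument is at least $\gamma-4d\ge\gamma/2$. The derivative $\partial_vI(s,y)$ is the average over $x$ of
\begin{equation}\label{eq:parts}
\int\tilde g\dd\tilde L-\int g\dd L=\int(\tilde g-g)\dd\tilde L+g_{m_1}(\tilde L-L)_{m_1}-\int(\tilde L-L)\dd g ,
\end{equation}
where the integrals are over $[m_0,m_1]$.

Since $\pref$ is bounded, $|\tilde L-L|\le C\Theta$. By \eqref{eq:clocks}, $|\tilde g-g|\le C\omega(\delta)(\Theta+\Delta_w)$. By It\^o's formula, $g$ is the sum of a process with total variation at most $C\omega(\delta)$ and a martingale with quadratic variation at most $C\omega(\delta)^2$. So \eqref{eq:parts} has second moment at most $C\omega(\delta)^2\E\Theta^2$. Finally, $I(0,y_i)=0$, and hence $\Delta_R\le\sum_i\int_0^\delta|\partial_vI(s,y_i)|\dd s$. Minkowski's inequality completes the proof.
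\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}

Let $m_0=\inf\{m:\tau_m\ne\tilde\tau_m\}$. This is a stopping time. On the event $\{m_0<\infty\}$ we have $\tau_{m_0}=\tilde\tau_{m_0}<\infty$, and $\nu=\tilde\nu$ on $[0,m_0]$ by Lemma~\ref{lem:basic}(iv). We split this event into three $\G_{m_0}$-measurable cases. In each we show that, almost surely, $\tau=\tilde\tau$ on an interval beyond $m_0$.

\medskip\noindent\emph{Case 1: $e_{m_0}>0$.} Both $\tau$ and $\tilde\tau$ are constant near $m_0$, by Lemma~\ref{lem:basic}(ii).

\medskip\noindent\emph{Case 2: $m_0=0$ and $V_0(0)>0$.} Since $\bar m(v)\le v/\beta$, the law of the iterated logarithm gives $|\bar w(v)|\le C\sqrt{v\log\log(1/v)}$ for small $v$. As $H$ is supercaloric,
\[
H(v,\bar w(v))\ge\int_{-\sqrt v}^0\Phi(v,\bar w(v)-z)V_0(z)\dd z\ge\frac{\sqrt v}{C(\log(1/v))^{C}}>\frac v\beta\ge\bar m(v)
\]
for all small $v>0$. Thus $e_m>0$ for small $m>0$, and $\tau$ vanishes on an initial interval. So does $\tilde\tau$.

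\medskip\noindent\emph{Case 3: $e_{m_0}=0$, and $m_0>0$ or $V_0(0)=0$.} This is the setting of the present section. Take $\delta$ so small that also $\omega(\delta)\le u_*$. Proposition~\ref{prop:slide} and Lemma~\ref{lem:stoch} give
\[
\E\Theta^2\le\frac C{c^2}\,\E\Theta^2 .
\]
The variable $\Theta$ is bounded and $C$ does not depend on $c$. With $c^2>C$ we get $\Theta=0$, so $\tau=\tilde\tau$ on $[m_0,m_1]$.

\medskip
Each case contradicts the definition of $m_0$. Hence $m_0=\infty$ almost surely, and Lemma~\ref{lem:basic}(iv) gives $\nu=\tilde\nu$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:exist} gives weak existence and Theorem~\ref{thm:unique} gives pathwise uniqueness. By the Yamada--Watanabe theorem in the general form of \cite[Theorem~1.5]{Ku}, these together imply uniqueness in law and that the solution is an adapted function of the input $B$. If $\kappa=0$, then $B$ does not enter the equation. Two independent copies of $(\tau,\nu)$ are then solutions with a common Brownian motion independent of both. They coincide, so $(\tau,\nu)$ is deterministic.

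The limit objects of Section~\ref{sec:tight} are functions of $(B,\tau,\nu)$, so all their subsequential limits have the same law. The whole sequence therefore converges, and the Skorokhod representation provides the coupling. If $F$ is continuous at $t>0$, then $\{\bar\tau=t\}$ is the single point $v(F_t)$. The dilated time of $t$ in the $N$-th network converges to this point. The last assertion now follows from the locally uniform convergence of $\bar m^N$, $\bar w^N$ and $u^N$.\qed

\end{document}
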